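# The Price of Fictitious Continuations: Minimax Credit Estimation in Sequential Cooperative Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

COSAC (Deshmukh et al., 2026) assigns counterfactual credit in a sequential team of $K$ agents by sampling fictitious continuations, which cost policy forward passes but no reward calls. We determine how many forward passes this task requires in the worst case. Suppose the reward model is known, each agent's credit has variance at most one, and the batch size is at most polynomial in $K$. An estimator may adaptively read exact action probabilities at $cK^3$ prefixes per rollout. As $K$ and the number of actions tend to infinity, the minimax per-agent mean squared error converges to an explicit algebraic function $\rho_2(c)$. For unbiased estimators it converges to $1/(2c)$, which COSAC's continuation scheme attains when its first baseline is sampled afresh. Reallocating continuations and smoothing credits across agents attains $\rho_2(c)$. Since $1-\rho_2(c)\sim(24c/25)^{1/3}$ as $c\to0$, a subcubic budget is asymptotically no better in the worst case than assigning zero credit. The lower bounds hold when the reward simply counts correct agents, and they hold for three actions at the cost of a factor of nine in the budget. We obtain the corresponding curve for environment replay at the scale of $K^2$ reward calls.

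## 1 Introduction

When agents act in turn and share one reward, a natural credit for an agent is the change its action makes to the expected reward. Deshmukh et al. [1] call this the Sequential Aristocrat Utility (SeqAU) advantage. Their algorithm, COSAC, first fits an additive reward model. It then averages that model over $L$ simulated continuations from each prefix of each rollout.

The second step replaces reward calls with forward passes. Its contribution to the variance bound of [1] is $4(K-k)^2B^2/L$ for agent $k$, where $B$ bounds the fitted coefficients. For constant $B$, this certifies constant error with order $K^4$ forward passes per rollout. Much cheaper methods seem plausible. One could branch or couple continuations, use exact action probabilities, search for decisive agents, or share information across the batch. We identify the most that all such methods can achieve in the worst case.

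**Our contributions.** The results below concern teams whose per-agent credits have variance at most one, in the limit $K\to\infty$, with batches of at most polynomial size.

1. **A cubic lower bound.** With at least three actions, any fixed improvement over assigning zero credit requires $\Omega(K^3)$ forward passes per rollout. This holds for a known additive reward and for adaptive estimators that read exact probabilities at arbitrary prefixes (Theorem 5).

2. **The exact error at every cubic budget.** When the number of actions also grows, we compute the limiting minimax error in closed form (Proposition 2 and Corollary 6). A nonadaptive linear estimator attains it (Theorem 4).

3. **Optimality of COSAC's continuations.** In the same limit, equal numbers of independent continuations, reused between adjacent agents, are minimax among unbiased estimators, including the leading constant.

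4. **The cost of replay.** With a known policy, an unknown reward function, and a growing number of actions, we also obtain the exact limiting error for $cK^2$ reward calls per rollout.

To our knowledge, these are the first matching bounds for estimating all counterfactual credits along a rollout from a budget of forward passes.

## 2 Background

**Regime.** A *team* is a pair $(\pi,f)$. Agent $k$ observes $a_{<k}$ and draws $a_k\in\{1,\dots,M\}$ from $\pi_k(\cdot\mid a_{<k})$. The function $f(a)$ is the expected team reward. Following [1], define
$$V_k=\mathbb E_\pi[f\mid a_{\le k}],\qquad A_k=V_k-V_{k-1}.$$
The credits $A_k$ are martingale differences. A team is *admissible* if $\mathbb E_\pi A_k^2\le1$ for every $k$. Any other common variance bound reduces to this one by scaling $f$.

**Risk.** A randomized estimator receives $N$ independent rollouts from $\pi$, where $1\le N\le K^{O(1)}$. With *budget* $T$, it may make $NT$ adaptive calls in total. Its *risk* is the per-agent advantage error
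$$\frac1{NK}\sum_{n=1}^N\sum_{k=1}^K\mathbb E\big(\hat A_k^{(n)}-A_k^{(n)}\big)^2 .$$
Assigning zero credit has risk at most one. An estimator is *unbiased* if, on every admissible team, each output has the true credit as its conditional mean given the rollouts.

**Policy calls versus reward calls.** We index two cost models by $p$.

- **Policy calls ($p=2$).** The estimator knows $f$. A call, or forward pass, returns the entire next-action distribution at any chosen prefix. This is COSAC's setting with a perfect reward fit.
- **Reward calls ($p=1$).** The estimator knows $\pi$ and the values of $f$ on its rollouts. A call returns $f$ at any chosen joint action. This models environment replay without reward noise.

A continuation from $a_{\le k}$ costs $(K-k)^{p-1}$ calls. Write $\mathcal R_p(K,M,T)$ for the minimax risk over admissible teams, and $\mathcal R_p^{\mathrm{ub}}(K,M,T)$ for its restriction to unbiased estimators.

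**Roadmap.** Section 3 defines the limiting curve, Section 4 attains it, and Section 5 gives the lower bound. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 3 The Credit–Budget Curve

The following calculation motivates the definition. If a fraction $u$ of the team has yet to act, a continuation has average variance up to $uK$. Estimating the prefix value with error variance $z$ therefore costs $(uK)^p/z$ calls. For a unit-variance random walk observed through noise of variance $z$, the best linear filter explains a fraction $\alpha=(1+4z)^{-1/2}$ of each increment's variance. We balance this gain against its cost at each position.

**Definition 1 (Credit–budget curve).** For $\alpha\in(0,1]$, let
$$z(\alpha)=\frac{1-\alpha^2}{4\alpha^2},\qquad \omega(\alpha)=\frac{(1-\alpha^2)^2}{8\alpha}.$$
Given $\eta>0$, let $\alpha_u$ solve $\omega(\alpha_u)=\eta u^p$ for $u\in[0,1]$. Define $\rho_p$ parametrically by
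$$c=\int_0^1\frac{u^p}{z(\alpha_u)}\,du,\qquad \rho_p(c)=\int_0^1(1-\alpha_u)\,du. \tag{1}$$

**Proposition 2 (Closed form).** *The function $\rho_p$ is well defined and continuous on $(0,\infty)$, and decreases from one to zero. For policy calls, its graph is traced by $t\in(0,1)$ through*
$$c=\frac{4t^3(16-15t-6t^5+5t^9)}{15(1-t^4)^3},\qquad 1-\rho_2(c)=\frac{t(8-5t-3t^5)}{5(1-t^4)}. \tag{2}$$
*In particular, $1-\rho_2(c)\sim(24c/25)^{1/3}$ as $c\to0$, and $\rho_2(c)\sim1/(2c)$ as $c\to\infty$.*

## 4 Credit Estimation Using Smoothed Continuations

### 4.1 Earlier estimators and their costs

The direct approach averages continuations at each decision. VinePPO [2] and C3 [3] evaluate them with the actual reward, whereas COSAC uses a fitted model. A constant number of continuations per agent already costs order $K^2$ forward passes.

A second approach evaluates only selected prefixes. OmegaPRM [4] uses binary search to locate the first error in a solution. This saves calls when one decisive step is sought, but does not estimate credit spread over the team.

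A third approach accepts bias to reduce variance. Generalized advantage estimation [5] takes exponentially weighted sums of temporal differences from a learned critic. Our estimator applies a two-sided exponential filter to Monte Carlo differences.

### 4.2 Raw continuation credits

For each rollout and each $0\le k<K$, let $\hat V_k$ average $f$ over $L_k$ independent continuations from $a_{\le k}$. Set $\hat V_K=f(a)$. The *raw credits* are
$$Y_k=\hat V_k-\hat V_{k-1}.$$
When all $L_k=L$, this is the sample-reusing scheme of [1, Algorithm 1], except that we sample the first baseline afresh instead of taking it from the batch. Write $u_k=1-k/K$.

**Proposition 3 (Raw credits).** *Raw credits are unbiased. On every admissible team:*

*(a) Taking $L_k=L$ costs $LK(K+1)/2$ policy calls per rollout and gives risk at most $K/L$. Equality holds if all credits have variance one.*

*(b) For fixed $c>0$, taking $L_k=\lceil\frac{p+2}{2}cK u_k^{1-p/2}\rceil$ costs $(c+o(1))K^{p+1}$ calls per rollout and gives risk at most $8/((p+2)^2c)+o(1)$.*

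For policy calls, the allocation in (b) is the constant $\lceil2cK\rceil$. By (a), raw credits can be worse than zero credit whenever $L<K$.

### 4.3 Algorithm and per-rollout cost

Choose $\eta$ to match $c$ in (1). Compute the raw credits with
$$L_k=\left\lceil\frac{K-k}{z(\alpha_{u_k})}\right\rceil,$$
and return
$$\hat A_k=\alpha_{u_k}\sum_{j=1}^K\left(\frac{1-\alpha_{u_k}}{1+\alpha_{u_k}}\right)^{|j-k|}Y_j, \tag{3}$$
with $0^0=1$. This estimator needs only samples from the policy.

**Theorem 4 (Smoothed credits).** *Fix $c>0$ and $p\in\{1,2\}$. As $K\to\infty$, estimator (3) costs $(c+o(1))K^{p+1}$ calls per rollout and has risk at most $\rho_p(c)+o(1)$, uniformly over $M$ and over admissible teams.*

Smoothing helps because each value error enters two adjacent raw credits with opposite signs. The filter is widest for early agents, whose continuations are longest and noisiest.

## 5 Theoretical Analysis

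Our main theorem covers all adaptive and nonlinear estimators.

**Theorem 5 (Lower bound).** *Fix $M\ge3$, $c>0$, and $p\in\{1,2\}$. Let $\beta=(M/(M-2))^2$. For batch sizes at most polynomial in $K$,*
$$\liminf_{K\to\infty}\mathcal R_p(K,M,cK^{p+1})\ge\rho_p(\beta c),$$
$$\liminf_{K\to\infty}\mathcal R_p^{\mathrm{ub}}(K,M,cK^{p+1})\ge\frac{8}{(p+2)^2\beta c}.$$
*For policy calls, both bounds hold with the single known reward $f(a)=\#\{k:a_k=1\}$.*

**Corollary 6 (Exact minimax risk).** *If $K\to\infty$ and $M\to\infty$ at any relative rate, with batch sizes at most polynomial in $K$, then for every fixed $c>0$,*
$$\mathcal R_p(K,M,cK^{p+1})\to\rho_p(c),\qquad \mathcal R_p^{\mathrm{ub}}(K,M,cK^{p+1})\to\frac8{(p+2)^2c}.$$

Table 1 evaluates both limits for policy calls.

| Budget $c=T/K^3$ | Best estimator, $\rho_2(c)$ | Best unbiased estimator, $1/(2c)$ |
|---|---|---|
| 0.00387 | 0.850 | 129 |
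| 0.0847 | 0.607 | 5.90 |
| 0.337 | 0.423 | 1.49 |
| 0.978 | 0.264 | 0.511 |
| 4.27 | 0.095 | 0.117 |

*Table 1: Limiting risks from (2) at $t=0.1,0.3,0.5,0.7,0.9$. Equal-allocation raw credits attain the last column.*

At high accuracy, the ratio between the two risks tends to one, so even biased methods cannot improve COSAC's leading constant. At small budgets, smoothing greatly reduces the error, but the recoverable share of credit variance follows a cube-root law. Doubling that share takes eight times the budget. In particular, no method spending what COSAC spends with $L=o(K)$ has worst-case risk bounded below one by a fixed margin.

**Why the bound is cubic.** The hard team's value performs a hidden Gaussian walk on the prefix tree, and only its last few agents express that value in their actions. Each earlier prefix forbids one random action. An estimator that skips many forward passes almost surely takes a forbidden action and learns no value. One that follows a continuation pays order $K$ calls for an observation with noise variance of order $K$. Resolving order $K$ credits supplies the third factor. The main step of the proof is to show that no shape of branching tree makes these observations asymptotically more informative per call.

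## 6 Conclusion

For large teams with unit-variance credits, fictitious continuations have an unavoidable cubic worst-case cost, even with an exact additive reward model. With large action sets, COSAC's sampling scheme is asymptotically optimal among unbiased estimators. The curve $\rho_2$ gives the entire improvement available from allowing bias.

**Limitations and open directions.** The lower bounds are asymptotic and give no numerical guarantee for a four-agent pipeline. For fixed $M\ge3$, a factor $\beta$ in budget separates our bounds, and we do not treat $M=2$. The hard policies are random tables over prefixes, and structured policies can be much easier. For example, if each agent reads only its predecessor's action, as in the bandit testbed of [1], then $KM$ calls reveal the whole policy. Finally, we bound credit error. We do not claim that accurate credits are necessary for learning a good policy.

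## Appendix A: Extended related work

**Lower bounds for credit estimation.** Li [6] studies the cost of detecting one advantage in a chain where downstream success is rare. That difficulty comes from a small signal, whereas our hard instances have credits of constant size. Samanta et al. [7] prove a sample lower bound for a particular reset-based advantage estimator. Rege [8] uses hidden-string constructions to separate forms of generator access in post-training. Our lower bound concerns the whole credit vector and permits arbitrary prefix queries with exact probabilities.

**Sources of the techniques.** Exponential smoothing of a noisy random walk is classical [9]. Matching a linear estimator with a Gaussian prior follows Pinsker [10]. Lemma 10 is a van Trees argument [11], combined with the standard treatment of adaptive Gaussian observations [12]. Lemma 9 is related to electrical-network bounds for reconstruction on trees [13], and it uses heavy paths [14]. The new ingredients are the hard team and the comparison between its forward-pass cost and the information in an arbitrary explored tree.

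## Appendix B: The curve and its filter

### B.1 Proof of Proposition 2

Both $z$ and $\omega$ decrease continuously from infinity to zero. Thus $\alpha_u$ is unique and continuous in $(\eta,u)$. For $u>0$, it decreases from one to zero as $\eta$ increases. The first integrand in (1) equals $\alpha_u(1-\alpha_u^2)/(2\eta)$, so both integrals are finite and continuous in $\eta$. By monotone and dominated convergence, $c$ decreases strictly from infinity to zero, while $\rho_p$ increases strictly from zero to one.

Let $p=2$, $\alpha_1=t^2$, and $\theta(\alpha)=\alpha^{-1/2}-\alpha^{3/2}$. Then $u=\theta(\alpha_u)/\theta(t^2)$. Integration by parts and a change of variable give
$$1-\rho_2=t^2+\frac1{\theta(t^2)}\int_{t^2}^1\theta(\alpha)\,d\alpha,$$
$$c=\frac2{\theta(t^2)^3}\int_{t^2}^1\alpha^{-1/2}(1+2\alpha^2-3\alpha^4)\,d\alpha .$$
Evaluating the integrals yields (2). As $t\to0$, we have $c\sim64t^3/15$ and $1-\rho_2\sim8t/5$. As $t\to1$, we have $c\sim1/(2(1-t))$ and $\rho_2\sim1-t$. ∎

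### B.2 Filter identities

Fix $\alpha\in(0,1]$ and put $\lambda=(1-\alpha)/(1+\alpha)$. Define sequences on $\mathbb Z$ by
$$w_i=\alpha\lambda^{|i|},\qquad h_i=\mathbf 1[i=0]-w_i,\qquad \phi_i=\sum_{j\le i}h_j .$$
Then $\sum_iw_i=1$, and $\phi_i=-\phi_{-1-i}=\frac{1-\alpha}2\lambda^i$ for $i\ge0$. Summing geometric series gives
$$\sum_i(w_i-w_{i+1})^2=2\alpha^3,\qquad \|h\|^2=1-\alpha-2\alpha^3z(\alpha),\qquad \|\phi\|^2=\omega(\alpha)=2\alpha^3z(\alpha)^2. \tag{4}$$

## Appendix C: Proofs of the upper bounds

Put $\varepsilon_k=\hat V_k-V_k$, so that $\varepsilon_K=0$ and $Y_k=A_k+\varepsilon_k-\varepsilon_{k-1}$. Given the rollout, the $\varepsilon_k$ are independent and centered. Hence raw credits are unbiased, and the variables $A_1,\dots,A_K,\varepsilon_0,\dots,\varepsilon_{K-1}$ are pairwise orthogonal. Moreover,
$$\mathbb E\varepsilon_k^2=\frac1{L_k}\sum_{j>k}\mathbb EA_j^2\le\frac{K-k}{L_k}. \tag{5}$$

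**Proof of Proposition 3.** The risk is $K^{-1}(\mathbb E\varepsilon_0^2+2\sum_{k=1}^{K-1}\mathbb E\varepsilon_k^2)$, and the cost is $\sum_{k<K}(K-k)^{p-1}L_k$. Part (a) follows from (5). In part (b), (5) is at most $2u_k^{p/2}/((p+2)c)$. Both claims follow from Riemann sums for $\int_0^1u^{p/2}du=2/(p+2)$. ∎

**Proof of Theorem 4.** Write $z_k=z(\alpha_{u_k})$. The cost is $K^p\sum_{k<K}u_k^p/z_k+O(K^p)=(c+o(1))K^{p+1}$.

Fix $k$, and take $w,h$ with parameter $\alpha_{u_k}$. Orthogonality and (5) give
$$\mathbb E(\hat A_k-A_k)^2\le\|h\|^2+\sum_{j=1}^{K-1}(w_{j-k}-w_{j+1-k})^2z_j+w_{1-k}^2z_0 .$$
Since $\alpha_u\ge\alpha_1>0$, the weights decay geometrically, uniformly in $k$. The last term therefore sums to $O(1)$ over $k$. Uniform continuity of $u\mapsto z(\alpha_u)$ bounds the middle term by $2\alpha_{u_k}^3z_k+o(1)$, uniformly in $k$. By (4), the risk is at most $K^{-1}\sum_k(1-\alpha_{u_k})+o(1)=\rho_p(c)+o(1)$. ∎

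## Appendix D: Proof of the lower bound

Fix $M\ge3$, $c$, and $p$. Set
$$\ell=\lceil K^{1/3}\rceil,\quad b=\lceil K^{2/3}\rceil,\quad D=K-b,\quad \sigma=1-1/K,\quad Q=NcK^{p+1}.$$
A quantity is *negligible* if it is $O(K^{-r})$ for every $r$. Expectations without a subscript include the random choice of team.

### D.1 A random team

Call a prefix of length less than $D$ a *node*, and one of length $D$ a *leaf*. Every node $s$ independently receives a uniform forbidden action $F_s$ and an independent vector $Z_s\sim\mathcal N(0,I_{M-2})$. The policy at $s$ is uniform on the $M-1$ allowed actions. A prefix is *feasible* if it uses no forbidden action.

Fix $M-1$ unit vectors in $\mathbb R^{M-2}$ forming a regular simplex. They sum to zero and have pairwise inner products $-1/(M-2)$. Assign them, in order, to the allowed actions $x$ at $s$, and denote them by $v_{s,x}$. Along a feasible leaf $y$, define
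$$g_k=\begin{cases}0,&k\le\ell,\\ \langle Z_{y_{<k}},v_{y_{<k},y_k}\rangle,&\ell<k\le D,\end{cases}\qquad U(y)=\sum_{k\le D}g_k .$$
For each fixed $(F,Z)$, the $g_k$ are martingale differences under the policy.

**Policy calls.** Let $f$ count the actions equal to 1. At a feasible leaf, put
$$\tau(y)=\frac b2+\frac DM-\#\{k\le D:y_k=1\}+\sigma U(y).$$
Agent $D+i$ plays 1 with probability $\min\{1,\max\{0,\tau(y)-i+1\}\}$ and otherwise plays 2. These last $b$ agents act independently given $y$. Below an infeasible leaf, they always play 2.

Below a feasible leaf, their expected number of ones is $\tau(y)$ clipped to $[0,b]$. Writing $\xi$ for the clipped value minus $\tau$, we obtain
$$V_D=b/2+D/M+\sigma U(y)+\xi(y).$$

**Reward calls.** The last $b$ agents always play 2. The reward is $\sigma U(y)$ below a feasible leaf $y$ and zero elsewhere. Here we set $\xi=0$.

**Lemma 7 (Admissibility).** *For $k\le D$, $\mathbb E(A_k-\sigma g_k)^2$ is negligible, uniformly in $k$. The event $G$ that the team is admissible fails with negligible probability.*

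*Proof.* Averaged over the team, the first $D$ actions are independent and uniform. Given these actions and $F$, the variable $U$ is $\mathcal N(0,D-\ell)$. Hence $\tau-b/2$ is centered and sub-Gaussian with variance proxy $O(K)$. Since $b^2/K\ge K^{1/3}$, $\mathbb E\xi^2$ is negligible. The variable $A_k-\sigma g_k$ is a martingale difference of $\xi$, so
$$\mathbb E_\pi(A_k-\sigma g_k)^2\le\mathbb E_\pi\xi^2.$$
This proves the first claim.

Condition on the forbidden actions at depths less than $\ell$. For $\ell<k\le D$, $\mathbb E_\pi g_k^2$ is an average of $(M-1)^\ell$ independent variables, each with mean one and second moment at most three. By the Chebyshev and Markov inequalities, outside an event of negligible probability, all $\mathbb E_\pi g_k^2\le1+1/K$ and $\mathbb E_\pi\xi^2\le1/(4K^2)$. For $k\le D$ we then have
$$(\mathbb E_\pi A_k^2)^{1/2}\le\Big(1-\frac1K\Big)\Big(1+\frac1{2K}\Big)+\frac1{2K}\le1.$$
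Each remaining credit has variance at most $1/4$. ∎

### D.2 The cost of an explored tree

A feasible leaf is *observed* if it belongs to a rollout or is a prefix of a queried string, possibly the whole string. Let $\mathcal L$ be the set of observed leaves. Then $|\mathcal L|\le N+Q$.

For $j>\ell$, *branch $(n,j)$* consists of the strings that first differ from rollout $n$ at agent $j$. Let $S_{n,j}$ count its nodes that have length less than $D-b$ and are ancestors of observed leaves.

**Lemma 8 (Exploration cost).** *Every estimator making at most $Q$ calls satisfies*
$$\mathbb E\sum_{n}\sum_{\ell<j\le D-b}(K-j)^{p-2}S_{n,j}\le(1+o(1))Q.$$

*Proof.* The sum is always at most polynomial in $K$, so we may discard events of negligible probability. With probability at least $1-N^22^{-\ell}$, the rollouts have distinct prefixes of length $\ell$. Their branches are then disjoint and contain no prefix of any rollout.

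For $p=1$, each observed leaf in branch $(n,j)$ costs one call and contributes at most $K-j$ nodes. This proves the claim.

For $p=2$, condition on $Z$, the rollouts' leaves, and all auxiliary randomness. The auxiliary randomness consists of the estimator's seed and the uniform variables that generate the rollouts' last $b$ actions. Expose $F_s$ at every node on a rollout. The unexposed forbidden actions remain independent and uniform. Run the estimator against the following simulated oracle.

- At a node, expose its forbidden action and answer truthfully.
- At or below a leaf with at most $\ell$ unexposed ancestors, expose those ancestors, call the leaf *completed*, and answer truthfully.
- At or below any other leaf, answer as if it were infeasible and expose nothing.

These answers use no unexposed forbidden action, so the unexposed ones stay independent and uniform. A leaf in the third case is therefore feasible with conditional probability at most $(1-1/M)^\ell$. Except with negligible probability, this never happens. The simulated and real runs then agree, and every observed leaf is completed or belongs to a rollout.

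Associate with each completed leaf the segment of its ancestors that lie on no rollout and on no previously completed path. These segments are disjoint. All but at most $\ell$ nodes of each segment were queried directly. A nonempty segment runs down to depth $D-1$, so one containing a node of length less than $D-b$ has more than $b$ nodes. Such segments therefore contain at most $Q/(1-\ell/b)$ nodes in total. They include every node counted by the $S_{n,j}$. ∎

### D.3 Shifting every observed leaf of a subtree

**Lemma 9 (Subtree shift).** *Fix $F$ and a nonempty set $\mathcal L$ of feasible leaves. Let $s$ be a feasible node of length $j\ge\ell$, and suppose*
$$m:=D-b-j-2\log_2|\mathcal L|>0.$$
*Let $S$ count the nodes at or below $s$ that have length less than $D-b$ and are ancestors of leaves in $\mathcal L$. There is a change of $Z$, supported on these nodes and of squared norm at most $S/m^2$, that raises $U(y)$ by exactly one for every $y\in\mathcal L$ below $s$.*

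*Proof.* At each counted node, call a child with the most descendants in $\mathcal L$ *heavy*, breaking ties by a fixed rule. Moving to any other child at least halves the number of these descendants. A path to a leaf in $\mathcal L$ thus has at most $\log_2|\mathcal L|$ non-heavy steps.

Process the counted nodes downward, keeping track of the shift $q$ still required. At $s$, set $q=1$. At a node $s'$ with heavy action $x$, add $\min\{q,1/m\}\,v_{s',x}$ to $Z_{s'}$. The requirement falls by $\min\{q,1/m\}$ at the heavy child. It rises by $\min\{q,1/m\}/(M-2)\le1/m$ at every other allowed child. Requirements are never negative, and once zero they remain zero.

Suppose a requirement were still positive at depth $D-b$ on a path to a leaf in $\mathcal L$. Every heavy step on that path would have reduced it by exactly $1/m$. It would therefore be at most
$$1-\frac{D-b-j-2\log_2|\mathcal L|}{m}=0,$$
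a contradiction. Each counted node contributes at most $1/m^2$ to the squared norm. ∎

### D.4 A bound for every test profile

A *test profile* is a continuous family of sequences $(\phi^u)_{u\in[0,1]}$ with two properties. All sequences are supported in a fixed interval $[-r,r]$, and $\phi^u=0$ outside $[\delta,1-\delta]$ for some $\delta>0$. Put $h_i^u=\phi_i^u-\phi_{i-1}^u$.

**Lemma 10 (Profile bound).** *If a test profile satisfies $\|\phi^u\|^2\le\eta u^p$ for all $u$, then at budget $cK^{p+1}$,*
$$\liminf_K\mathcal R_p\ge\int_0^1\big(2h_0^u-\|h^u\|^2\big)du-\beta\eta c, \tag{6}$$
$$\liminf_K\mathcal R_p^{\mathrm{ub}}\ge\int_0^12h_0^u\,du-\beta\eta c. \tag{7}$$

*Proof.* Consider a sequence of estimators. Passing to a subsequence, we may assume that their worst-case risks are bounded. Fix a rollout $a=a^{(n)}$ and an agent $k$ with $u_k\in[\delta,1-\delta]$, and drop the superscript $u_k$. For large $K$, all indices $k+i$ with $|i|\le r+1$ lie strictly between $\ell$ and $D-b$.

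*An invisible perturbation.* For each such $j=k+i$, add $h_i\,v_{a_{<j},a_j}$ to $Z_{a_{<j}}$. This raises the rollout's increment $g_j$ by $h_i$. It leaves the rollout's value of $U$ unchanged, since $\sum_ih_i=0$. At every feasible leaf that first departs from the rollout at agent $k+i$, it changes $U$ by
$$\chi_i=\phi_{i-1}-\frac{h_i}{M-2}=\frac{(M-1)\phi_{i-1}-\phi_i}{M-2}.$$
The triangle inequality gives $\|\chi\|^2\le\beta\|\phi\|^2$.

Cancel these changes on observed leaves by applying Lemma 9, scaled by $-\chi_i$, at each feasible sibling of $a_{\le k+i}$. Let $d$ be the total change of $Z$. It changes no observed value of $U$. Its pieces have disjoint supports, and the parameter $m$ in Lemma 9 is $(1-o(1))(K-k-i)$. Therefore, uniformly in $n$ and $k$,
$$\|d\|^2\le\|h\|^2+(1+o(1))\sum_i\frac{\chi_i^2S_{n,k+i}}{(K-k-i)^2}. \tag{8}$$

*Gaussian conditioning.* Let $\mathcal H$ record $F$, the rollouts' leaves, the auxiliary randomness, and the observed leaves with their values of $U$. It determines both $d$ and the estimator's output.

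The vector $Z$ is independent of the first three items. Each observed value of $U$ is a linear functional of $Z$, chosen using only those items and earlier observations. By induction on the observations, given $\mathcal H$, the projection of $Z$ onto the common kernel of these functionals is standard Gaussian on that kernel. The orthogonal component is known. Since $d$ lies in the kernel, $W=\langle d,Z\rangle$ satisfies
$$\mathbb E[W\mid\mathcal H]=0,\qquad \mathbb E[W^2\mid\mathcal H]=\|d\|^2,\qquad \mathbb E[Wg_{k+i}\mid\mathcal H]=h_i. \tag{9}$$

*General estimators.* Let $\tilde A$ be the output $\hat A=\hat A_k^{(n)}$ clipped to $[-(NK)^2,(NK)^2]$, and put $e=\tilde A/\sigma-g_k$. The true credit is bounded by $K$ when $p=2$ and is Gaussian when $p=1$. Clipping it at the same level therefore changes it negligibly in $L^2$. Together with Lemma 7, this gives
$$\sigma\|e\|_2\le\|\mathbf 1_G(\hat A-A_k)\|_2+\text{negligible}. \tag{10}$$
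Thus $(NK)^{-1}\sum_{n,k}\mathbb Ee^2$, summed over the agents under consideration, is at most the worst-case risk plus $o(1)$.

By (9), $\mathbb E[eW]=-h_0$. Expanding $\mathbb E(e+W)^2\ge0$ yields
$$\mathbb Ee^2\ge2h_0-\mathbb E\|d\|^2. \tag{11}$$

*Unbiased estimators.* Put $X=\sum_ih_ig_{k+i}$. Then $\mathbb EX^2=\mathbb E[WX]=\|h\|^2$. The variables $X$ and $\mathbf 1_G$ depend only on $(F,Z)$ and the rollout, so unbiasedness gives $\mathbb E[\mathbf 1_G(\hat A-A_k)X]=0$.

Bounded risk implies $\|\mathbf 1_G\hat A\|_2=O(\sqrt{NK})$. The Hölder and Markov inequalities then give
$$\big|\mathbb E[\mathbf 1_G(\tilde A-\hat A)X]\big|\le\|\mathbf 1_G\hat A\|_2\,\|X\|_4\,\Pr\big(G,\ |\hat A|>(NK)^2\big)^{1/4}=O((NK)^{-1/4}).$$
With Lemma 7, this shows that $\mathbb E[eX]=o(1)$, uniformly in $n$ and $k$. Expanding $\mathbb E(e+W-X)^2\ge0$ now yields
$$\mathbb Ee^2\ge2h_0-\big(\mathbb E\|d\|^2-\|h\|^2\big)-o(1). \tag{12}$$

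*Summing over agents.* When (8) is summed over $k$, the coefficient of $S_{n,j}/(K-j)^2$ is $(1+o(1))\sum_i(\chi_i^{u_{j-i}})^2$. For large $K$, it vanishes unless $u_j\ge\delta/2$. By uniform continuity of the profile, it is at most $(\beta\eta+o(1))u_j^p$. Lemma 8 therefore gives
$$\frac1{NK}\sum_{n,k}\big(\mathbb E\|d\|^2-\|h^{u_k}\|^2\big)\le\frac{\beta\eta+o(1)}{NK^{p+1}}\,\mathbb E\sum_{n,j}(K-j)^{p-2}S_{n,j}\le\beta\eta c+o(1).$$
Average (11) and (12), apply (10), and pass to Riemann integrals. This proves (6) and (7). ∎

### D.5 Proofs of Theorem 5 and Corollary 6

**General estimators.** Choose $\eta$ so that the first integral in (1) equals $\beta c$. Let $\phi^u$ be the sequence of Appendix B.2 with parameter $\alpha_u$. By (4),
$$\|\phi^u\|^2=\eta u^p,\qquad 2h_0^u-\|h^u\|^2=1-\alpha_u+\frac{\eta u^p}{z(\alpha_u)}\quad(u>0).$$
The right side of (6) therefore equals $\rho_p(\beta c)$.

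To obtain a test profile, truncate each sequence to $[-r,r]$ and multiply it by a continuous $[0,1]$-valued function of $u$ that vanishes near both endpoints. Neither operation increases its norm. Let $r\to\infty$ and let the multiplier tend to one on $(0,1)$. Dominated convergence in (6) gives the first bound.

**Unbiased estimators.** Take $\phi_0^u=-\phi_{-1}^u=tu^{p/2}$, with all other entries zero. Then $\eta=2t^2$ and $h_0^u=2tu^{p/2}$. After the same cutoff, (7) gives the lower bound
$$\frac{8t}{p+2}-2\beta ct^2.$$
Choosing $t=2/((p+2)\beta c)$ proves the second bound. For $p=2$, every team used above has the counting reward. This completes the proof of Theorem 5. ∎

**Proof of Corollary 6.** A team with $M_0$ actions embeds in any larger action set by never playing the additional actions. Theorem 5 therefore applies with every fixed $M_0$. Let $M_0\to\infty$, so that $\beta\to1$, and use continuity of $\rho_p$. For the upper bounds, apply Proposition 3(b) and Theorem 4 with $c'<c$, and let $c'\uparrow c$. ∎
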